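# Reusing Training Data in Weighted $L_2^2$ Tests: Exact Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted $L_2^2$ two-sample test of Deng, Ding, Diao and Tarokh learns a weight function from $k$ of the $n$ observations and then evaluates its statistic on all $n$. Its normal limit was known for one parametric selection rule and $k=o(nh^{d/2})$, where $h$ is the bandwidth. We give a necessary and sufficient condition, for general classes of weights, under which this limit holds for every selection rule. For parametric classes the condition is $k=o(n)$. For rough classes the threshold has three phases. Interpolating weights, for example, have threshold $n^{2/3}$ over a whole range of bandwidths. We also show that deleting only the pairs inside the training sample, and self-normalizing, restores the normal limit for every rule and every training fraction $\tau<1$. For smooth classes, this test keeps a fraction $\sqrt{1-\tau^2}$ of the local signal, whereas data splitting keeps $1-\tau$.

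## I. Introduction

Let $F$ and $G$ be distributions on $\mathbb R^d$ with densities $f$ and $g$, and consider testing $\mathcal H_0:f=g$ from $n$ observations of each. Kernel estimates of $\int(f-g)^2$ yield classical tests [2], [3]. Their normal limits rest on Hall's theorem [4], and their optimality is studied in [5]. To emphasize the region where the densities differ, Deng et al. [1] use

$$D(w)=\int (f-g)^2w$$

and learn $w$ from $k$ observations. They then ask whether those observations can be put back into the test. Their Theorem 5 says yes, for a penalized rule over a parametric family, when $k=o(nh^{d/2})$. In this range, however, the training sample carries asymptotically no information about the local alternatives that the test can just detect (Theorem 5(b) below).

Other work avoids the question in several ways. One can discard the training data [6], condition on the selection event for linear-time statistics [7], or calibrate a finite collection of statistics by resampling [8], [9]. A permutation test is always valid, but a rule that uses the labels must be retrained for each permutation. The statistics of [10] and [11] need no resampling, but their limit theorems concern kernels that do not depend on the data; see [11, Remark 6]. To our knowledge, no necessary condition for reuse was known, and no sufficient condition beyond that of [1].

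We show that reuse can fail in two ways. Pairs inside the training sample can shift the statistic, and pairs joining the training and test samples can inflate its variance. Our main result, Theorem 3, measures both effects up to constants without any entropy condition. It follows that the condition of [1] can be replaced by $k=o(n)$ for all selection rules at once, and by nothing weaker.

The paper is organized as follows. Section II introduces the statistics and establishes consistency and asymptotic normality. Section III gives the criterion for reuse, explicit thresholds, and local power. Section IV works out examples. All proofs are in Section V.

## II. Test Statistics

**Notation:** The observations $X_i\sim F$ and $Y_i\sim G$, $i\le n$, are independent. Put $Z_i=(X_i,Y_i)$, $\nu_i=\delta_{X_i}-\delta_{Y_i}$, and

$$p=f+g,\qquad K_h(x,y)=K\Big(\frac{x-y}{h}\Big),\qquad m=h^{-d},\qquad \lambda=kh^d .$$

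The norm $\|w\|_\infty$ is taken over $\{p>0\}$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$, including those implicit in $\asymp$, do not depend on $n,k,h$ or the selection rule. Inequalities are asserted for large $n$.

### A. Design of Estimator and Test Statistics

Let $\kappa_w(x,y)=K_h(x,y)\{w(x)+w(y)\}/2$ and

$$H_w(Z_i,Z_j)=\iint\kappa_w\,d\nu_i\,d\nu_j,\qquad U_r(w)=\sum_{i\ne j\le r}H_w(Z_i,Z_j).$$

In this notation, the estimators in [1] of $D(w)$ and of $\sigma^2(w)=2\int K^2\int p^2w^2$ are

$$\widehat D_n(w)=\frac{U_n(w)}{n(n-1)h^d},\qquad \hat\sigma_n^2(w)=\frac{2\int K^2}{n(n-1)h^d}\sum_{i\ne j}\iint\kappa_{w^2}\,d|\nu_i|\,d|\nu_j|.$$

Their test statistic is

$$T_n(w)=\frac{U_n(w)}{nh^{d/2}\hat\sigma_n(w)}.$$

Let $\mathcal W$ be a class of weights, possibly depending on $n$. A *learner* is any sequence of measurable rules that choose $\hat w\in\mathcal W$ from $Z_1,\dots,Z_k$, where $k=k_n$. Besides $T_n(\hat w)$, we study

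$$S_n(\hat w)=\frac{\sum_{j>k}\xi_j}{(\sum_{j>k}\xi_j^2)^{1/2}},\qquad \xi_j=2\sum_{i<j}H_{\hat w}(Z_i,Z_j).$$

Its numerator is $U_n(\hat w)-U_k(\hat w)$.

*Remark 1:* Computing $S_n$ takes one training run and quadratic time. For fixed kernels, the martingale self-normalization is used by Chatterjee and Ramdas [11], and the pairs across a split by Shekhar, Kim and Ramdas [10]. The new difficulty is that $\hat w$ depends on one member of each such pair.

### B. Consistency and Asymptotic Normality

**Assumption 1:** $K$ is nonnegative, bounded and symmetric, with $\int K=1$.

**Assumption 2:** $h\to0$ and $n^2h^d\to\infty$.

**Assumption 3:** $f$ and $g$ are bounded.

**Assumption 4:** $\mathcal W$ consists of continuous functions $\mathbb R^d\to[-1,1]$ with $\sigma(w)\ge c$, and

$$\sup_{w\in\mathcal W}\iint K(u)\{w(x+hu)-w(x)\}^2p(x)\,dx\,du\to0 .$$

*Remark 2:* These conditions are weaker than those of [1], which include continuous densities and $nh^d\to\infty$. The families of positive weights used there are Lipschitz in a parameter that ranges over a compact set. They satisfy Assumption 4 after a common rescaling, which leaves $T_n$ unchanged.

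**Theorem 1:** Under Assumptions 1–4, if $k=o(n)$, then for every learner

$$\widehat D_n(\hat w)-D(\hat w)\to_p0,\qquad \hat\sigma_n(\hat w)-\sigma(\hat w)\to_p0 .$$

Hence, if $\inf_{\mathcal W}D(w)\ge c$, then $P(T_n(\hat w)>t_n)\to1$ whenever $t_n=o(nh^{d/2})$.

**Theorem 2:** Suppose that Assumptions 1–4 and $\mathcal H_0$ hold, and that

$$\eta_n=\Big(\frac n{n-k}\Big)^3\Big(h^d+\frac1{n^2h^d}\Big)\to0 .$$

Then $S_n(\hat w)\to_d\mathcal N(0,1)$ for every learner.

The condition holds whenever $\limsup k/n<1$, and it also allows $k/n\to1$ slowly. No bound on the entropy of $\mathcal W$ is needed.

## III. Selection of Weight Functions

### A. How much training data can be reused?

Call $k$ *reusable* for $\mathcal W$ if, under $\mathcal H_0$, $T_n(\hat w)\to_d\mathcal N(0,1)$ for every learner. Call $\mathcal W$ *nontrivial* if it contains two weights $w_1,w_2$, not depending on $n$, such that $w_1p$ and $w_2p$ are linearly independent in $L_2$.

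The general criterion uses one more condition.

**Assumption 5:** $K$ is a Schwartz function with $K(0)>0$, such as the Gaussian kernel. The null density is bounded away from zero on $[0,1]^d$ and vanishes elsewhere.

Partition $[0,1)^d$ into $\lceil1/h\rceil^d$ equal cubes $Q$. Let $N$ be the signed measure obtained by attaching independent random signs to a Poisson process of intensity $k$ on $[0,1)^d$. Let $N'$ be an independent copy. Define

$$\mathfrak B=E\sup_{w\in\mathcal W}\Big|\sum_QN'(Q)\int_Qw\,dN\Big|,\qquad \mathfrak V=E\sup_{w\in\mathcal W}\Big\{\sum_Q\Big(\int_Qw\,dN\Big)^2\Big\}^{1/2}.$$

Neither quantity depends on $K$ or $f$. The first measures the shift, and the second the inflation of the variance.

**Theorem 3:** Under Assumptions 1–5, $k$ is reusable for a nontrivial class $\mathcal W$ if and only if

$$k=o(n),\qquad \mathfrak B=o(nh^{d/2}),\qquad \mathfrak V=o(\sqrt n).$$

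If one of these conditions fails, there is a learner for which, under $\mathcal H_0$,

$$\limsup_n P(|T_n(\hat w)|>t)>2\Phi(-t)\quad\text{for every }t>0. \tag{1}$$

### B. Choice of weight class and local power

Let $M(u)$ be the covering number of $\mathcal W$ in $\|\cdot\|_\infty$. We say that $\mathcal W$ has *exponent* $s>0$ if $\log M(u)\le Cu^{-1/s}$ for $0<u\le1$. By convention, every class has exponent $0$. The parametric families of [1] have every exponent. Two further classes will show sharpness.

- The *Hölder class* consists of all $w:\mathbb R^d\to[1/2,1]$ with $C^\beta$ norm at most $2$. Under Assumption 5 it has exponent $\beta/d$ [15, Theorem 2.7.1].
- The *interpolating class* consists of all continuous $w:\mathbb R^d\to[1/2,1]$ that agree with a 1-Lipschitz function outside a set of measure at most $1/n$.

Both are nontrivial and satisfy Assumption 4. For $0\le s<1/2$, put

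$$k^*(s)=\begin{cases}(nm)^{1/(2-2s)},& m\le n^{(1-2s)/(3-2s)},\\[2pt] n^{2/(3-2s)},& n^{(1-2s)/(3-2s)}\le m\le n^{2/(3-2s)},\\[2pt] (nm^{1/2-s})^{1/(2-2s)},& m\ge n^{2/(3-2s)}.\end{cases}$$

**Theorem 4:** Suppose that Assumptions 1–4 hold and that $\mathcal W$ has exponent $s$.

(a) If $s>1/2$, every $k=o(n)$ is reusable. If $\mathcal W$ is nontrivial, no other $k$ is.

(b) If $0\le s<1/2$, every $k=o(k^*(s))$ is reusable.

(c) Under Assumption 5, the condition in (b) is also necessary for the Hölder class with $s=\beta/d<1/2$, and for the interpolating class with $s=0$.

*Remark 3:* Theorems 1 and 4(a) contain Theorems 2, 4 and 5 of [1]. The necessity statements concern validity for all learners, and a particular learner may tolerate a larger $k$. Theorem 3 covers the boundary case $s=1/2$, but we do not evaluate that threshold explicitly.

To compare power, fix a bounded density $f_0$ and a function $\Delta$ with $\int\Delta=0$ and $|\Delta|\le Cf_0$. Consider the local alternatives

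$$f=f_0+\delta_n\Delta/2,\qquad g=f_0-\delta_n\Delta/2,\qquad \delta_n^2=(nh^{d/2})^{-1}, \tag{2}$$

and write $\gamma(w)=\int\Delta^2w/\sigma(w)$.

**Theorem 5:** Suppose that (2) and Assumptions 1, 2 and 4 hold, that $\mathcal W$ has exponent $s>1/2$, and that $k/n\to\tau<1$.

(a) For every learner,

$$P(S_n(\hat w)>t)=E\,\Phi\big(\sqrt{1-\tau^2}\,\gamma(\hat w)-t\big)+o(1).$$

If $\tau=0$, the same holds for $T_n(\hat w)$. For the statistic of [1] computed from $Z_{k+1},\dots,Z_n$ alone, with the same bandwidth, the factor $\sqrt{1-\tau^2}$ becomes $1-\tau$.

(b) If $k=o(nh^{d/2})$, the total variation distance between the laws of the training sample under (2) and under $f=g=f_0$ tends to zero. If $k/(nh^{d/2})\to\infty$, there is a learner, not depending on $f_0$ or $\Delta$, with $\gamma(\hat w)-\sup_{\mathcal W}\gamma\to_p0$.

Thus, in the newly available range $nh^{d/2}\ll k\ll n$, the statistic of [1] keeps its level and can attain the local power of the best weight in $\mathcal W$.

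## IV. Numerical Examples

The following examples evaluate the asymptotic formulas. They are not simulations.

In the first example, take $d=1$ and $h=n^{-0.4}$, as in the experiments of [1]. The condition given there is $k=o(n^{0.8})$. The exact condition is $k=o(n)$ for parametric classes. Under Assumption 5, it is $k=o(n^{2/(3-2\beta)})$ for Hölder classes with $\beta<1/2$, and $k=o(n^{2/3})$ for interpolating weights. The earlier condition is therefore too strict when $\beta>1/4$ and insufficient when $\beta<1/4$.

In the second example, take the training fraction $\tau=1/3$ used in [1]. Then $S_n$ keeps $94\%$ of the local signal, and splitting keeps $67\%$. For $\gamma(\hat w)=3$ and one-sided level $0.05$, the limiting powers are $0.88$ and $0.64$.

## V. Appendix

Since weights are continuous, all suprema can be taken over countable subclasses, and near-maximizers can be chosen measurably. Let $\epsilon_i$ be independent random signs. Besides Dudley's entropy bound [15, Section 2.2], we use the following facts, in which $\|\cdot\|$ is a seminorm.

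- **Contraction** [12, Theorem 4.4]: $E\|\sum t_i\epsilon_ia_i\|\le\max|t_i|\,E\|\sum\epsilon_ia_i\|$.
- **Concentration** [12, Theorem 4.7]: for $a_i$ in a Hilbert space, $\|\sum\epsilon_ia_i\|$ is sub-Gaussian about its mean with parameter $C\|\sum a_i\otimes a_i\|_{\rm op}^{1/2}$.
- **Hoffmann-Jørgensen's inequality** [12, Theorem 6.20]: for independent centered $\zeta_i$,
$$E\|\textstyle\sum\zeta_i\|^2\le C\{(E\|\sum\zeta_i\|)^2+E\max\|\zeta_i\|^2\}.$$
- **Decoupling** [13, Theorem 3.1.1]: for a symmetric vector-valued kernel $H$, an independent copy $(Z_i')$ of $(Z_i)$, and $q=1,2$,
$$E\|\textstyle\sum_{i\ne j}H(Z_i,Z_j)\|^q\asymp E\|\sum_{i\ne j}H(Z_i,Z_j')\|^q.$$
- **The Heyde–Brown bound** [14]: for martingale differences $\zeta_j$ with $\sum E\zeta_j^2=1$, the Kolmogorov distance between $\sum\zeta_j$ and $\mathcal N(0,1)$ is at most
$$C\big\{\textstyle\sum E\zeta_j^4+\operatorname{Var}\sum E(\zeta_j^2\mid\text{past})\big\}^{1/5}.$$

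Define $H_w^\circ$ as $H_w$, with $\nu_i^\circ=\nu_i-(F-G)$ in place of $\nu_i$. Both kernels are bounded in absolute value by

$$\bar H(Z_i,Z_j)=\iint K_h\,d(|\nu_i|+F+G)\,d(|\nu_j|+F+G),$$

which satisfies

$$\bar H\le C,\qquad \sup_zE\bar H(z,Z_1)\le Ch^d. \tag{3}$$

Write $l=n-k$, and let $E_k,P_k$ denote conditioning on the training sample. Put

$$\psi_w(z)=\sum_{i\le k}H_w^\circ(Z_i,z),\qquad \xi_j^\circ=2\sum_{i<j}H_{\hat w}^\circ(Z_i,Z_j),\qquad \varsigma^2=\sum_{j>k}E_k(\xi_j^\circ)^2 .$$

For functions of $z$, $\|\cdot\|_2$ is the $L_2$ norm under the law of $Z_1$. The next lemma follows Hall's martingale method [4]. It allows $f$ and $g$ to vary with $n$, provided that $p$ is fixed.

**Lemma 1:** Suppose that Assumptions 1–4 hold and $\eta_n\to0$.

(a) For every learner, with a remainder that is uniform in the training sample,

$$\varsigma^2=4l\|\psi_{\hat w}\|_2^2+l^2h^d\{\sigma^2(\hat w)+o(1)\}. \tag{4}$$

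Moreover, $\sum_{j>k}(\xi_j^\circ)^2/\varsigma^2\to_p1$ and

$$E\sup_t\Big|P_k\Big(\sum_{j>k}\xi_j^\circ\le t\varsigma\Big)-\Phi(t)\Big|\le C\eta_n^{1/5}.$$

(b) If $\mathcal W$ has exponent $s>1/2$ and $k/n\to\tau<1$, then $\varsigma^2=n^2h^d\{(1-\tau^2)\sigma^2(\hat w)+o_p(1)\}$.

*Proof:* (a) Uniformly, $H_w^\circ-H_w=O(h^d)$. The product of two different terms among the four that make up $H_w$ has mean $O(h^{2d})$. Therefore

$$E(H_w^\circ)^2=h^d\iint K^2(u)\Big[w^2(x)-\tfrac14\{w(x+hu)-w(x)\}^2\Big]p(x)p(x+hu)\,dx\,du+O(h^{2d}).$$

By Assumption 4 and the continuity of translation in $L_1$, this equals $h^d\{\sigma^2(w)/2+o(1)\}$, uniformly over $\mathcal W$.

Now condition on the training sample and drop the subscript $\hat w$. Degeneracy gives $\varsigma^2=4l\|\psi\|_2^2+2l(l-1)E_k(H^\circ)^2$. Since $\eta_n\ge n^2/l^3\ge1/l$, we have $l\to\infty$, and (4) follows. In particular,

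$$\varsigma^2\ge c\max(l\|\psi\|_2^2,\ l^2h^d).$$

Let $\mathsf H$ be the integral operator with kernel $H^\circ$, and let $H_2$ be the kernel of $\mathsf H^2$. By (3) and Schur's test, $\|\mathsf H\|_{\rm op}\le Ch^d$. Also $H_2(z,z)\le Ch^d$ and $E_kH_2^2\le Ch^{3d}$. Up to an additive constant, the sum of the conditional variances of the $\xi_j^\circ$ is

$$4\sum_{i>k}(n-i)\{2\mathsf H\psi(Z_i)+H_2(Z_i,Z_i)\}+8\sum_{k<i<j}(n-j)H_2(Z_i,Z_j).$$

Since $H_2$ is degenerate, the variance of this sum is at most

$$C(l^3h^{2d}\|\psi\|_2^2+l^3h^{2d}+l^4h^{3d})\le C\varsigma^4(h^d+1/l)\le C\varsigma^4\eta_n .$$

Next we bound fourth moments. The summands of $\psi$ are dependent through $\hat w$, so we use the envelope. By (3), $|\psi|\le C\lambda+|\rho|$, where

$$\rho(z)=\sum_{i\le k}\{\bar H(Z_i,z)-E\bar H(Z_i,z)\},\qquad E\rho(z)^4\le C(\lambda+\lambda^2).$$

Distinguishing whether $|\psi|\le2C\lambda$ gives $\psi^4\le4C^2\lambda^2\psi^2+16\rho^4$. The sum $\sum_{k<i<j}H^\circ(Z_i,Z_j)$ has conditional fourth moment at most $C(lh^d+l^2h^{2d})$. Hence

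$$E\Big[\varsigma^{-4}\sum_{j>k}E_k(\xi_j^\circ)^4\Big]\le C\Big\{\frac{\lambda^2}{l^2h^d}+\frac{\lambda+\lambda^2}{l^3h^{2d}}+\frac1{l^2h^d}+\frac1l\Big\}\le C\eta_n .$$

The Heyde–Brown bound and Jensen's inequality give the normal approximation. The difference between $\sum(\xi_j^\circ)^2$ and the sum of conditional variances has conditional second moment at most $\sum E_k(\xi_j^\circ)^4$. This proves the remaining claim.

(b) For deterministic $w$, the quantity $\|\psi_w\|_2^2=\sum_{i,j\le k}H_2(Z_i,Z_j)$ has variance at most $C(kh^{2d}+k^2h^{3d})$. Thus

$$\|\psi_w\|_2^2=\lambda\sigma^2(w)/2+o_p(nh^d). \tag{5}$$

The map $w\mapsto\psi_w$ is linear, and $\psi_w$ is a sum of $k$ independent centered vectors of norm at most $Ch^{d/2}\|w\|_\infty$. By the bounded differences inequality, $\|\psi_w\|_2$ is sub-Gaussian with parameter $C\sqrt\lambda\|w\|_\infty$. Dudley's bound gives

$$E\sup_{\|w-w'\|_\infty\le u}\|\psi_w-\psi_{w'}\|_2\le C\sqrt\lambda\,u^{1-1/(2s)}.$$

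Apply (5) on a finite $u$-net and let $u\to0$. This shows that (5) holds uniformly over $\mathcal W$. Substitute it in (4) and use $2lk+l^2=n^2-k^2$. ∎

### Proof of Theorems 1 and 2

Under $\mathcal H_0$ we have $\xi_j=\xi_j^\circ$, so Theorem 2 follows from Lemma 1(a).

For Theorem 1, both $\widehat D_n$ and $\hat\sigma_n^2$ average kernels bounded by $Ch^{-d}\bar H$. By (3), the pairs that meet the training sample contribute $O_p(k/n)$. Given the training sample, the other pairs form a U-statistic with variance $O(1/n+1/(n^2h^d))$. By the continuity of translation in $L_1$, its mean differs from $D(\hat w)$, respectively $\sigma^2(\hat w)$, by $o(1)$ uniformly in $\hat w$. For $\hat\sigma_n$, this argument requires only $p$ to be fixed. ∎

### Proof of Theorem 3

We work under $\mathcal H_0$ and first reduce the problem to two expectations. Let $\nu=\sum_{i\le k}\nu_i$, and let $v(w)$ be the standard deviation under $F$ of $x\mapsto\int\kappa_w(x,y)\,d\nu(y)$. Put

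$$B=E\sup_w|U_k(w)|,\qquad V=E\sup_wv(w).$$

For signed measures $\mu,\mu'$, write

$$\Gamma(\mu,\mu')=\sup_w\Big|\iint\kappa_w\,d\mu\,d\mu'\Big|,\qquad A_w\mu(x)=\int K_h(x,y)w(y)\,d\mu(y).$$

A prime on a random measure denotes an independent copy. The diagonal sum $\sum_{i\le k}\bar H(Z_i,Z_i')$ has second moment at most $Ck^2h^d$. Decoupling therefore gives, for $q=1,2$,

$$\big(E\sup_w|U_k(w)|^q\big)^{1/q}+kh^{d/2}\asymp\big(E\Gamma(\nu,\nu')^q\big)^{1/q}+kh^{d/2}. \tag{6}$$

Also $2\int\kappa_w(\cdot,y)\,d\nu(y)=wA_1\nu+A_w\nu$ and $E\|A_1\nu\|_{L_2(F)}\le C\sqrt\lambda$. Hence

$$V=\tfrac12E\sup_w\operatorname{sd}_F(A_w\nu)+O(\sqrt\lambda). \tag{7}$$

**Lemma 2:** Under Assumptions 1–4, $k$ is reusable if $k=o(n)$, $B=o(nh^{d/2})$ and $V=o(\sqrt n\,h^{d/2})$. If $\mathcal W$ is nontrivial and one of these conditions fails, then (1) holds for some learner.

*Proof:* Suppose first that $k=o(n)$, and set

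$$b=\frac{U_k(\hat w)}{nh^{d/2}\sigma(\hat w)},\qquad r=\frac{\sqrt8\,v(\hat w)}{\sqrt n\,h^{d/2}\sigma(\hat w)} .$$

We have $\|\psi_w\|_2^2=2v(w)^2$. By Lemma 1(a), the conditional law of $U_n(\hat w)/\{nh^{d/2}\sigma(\hat w)\}$ is within Kolmogorov distance $o_p(1)$ of $\mathcal N(b,1+r^2)$. These normal laws have uniformly bounded densities, so Theorem 1 yields

$$P(T_n(\hat w)\le t)=E\,\Phi\Big(\frac{t-b}{\sqrt{1+r^2}}\Big)+o(1). \tag{8}$$

Under the three conditions, $b,r\to_p0$, which proves sufficiency.

The converse requires second moments. Apply Hoffmann-Jørgensen's inequality to $\Gamma(\nu,\nu')$ given $\nu'$. The maximal term has expectation at most

$$E\max_{i\le k}\Big(\sum_{j\le k}\bar H(Z_i,Z_j')\Big)^2\le C(\lambda^2+k\lambda)\le Ck^2h^d .$$

Apply the inequality again to the seminorm $\nu'\mapsto E[\Gamma(\nu,\nu')\mid\nu']$, in which each $\nu_j'$ has size at most $C\lambda$. With (6), we obtain

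$$E\sup_wU_k(w)^2\le C(B^2+k^2h^d).$$

A single application similarly gives $E\sup_wv(w)^2\le C(V^2+h^d)$.

Suppose that $B\ge cnh^{d/2}$ or $V\ge c\sqrt n\,h^{d/2}$ along a subsequence. Choose $\hat w$ so that $|b|+r$ is at least half of its supremum. By the Paley–Zygmund inequality, $P(|b|+r\ge c')\ge c'$ along the subsequence. The probability that $\mathcal N(b,1+r^2)$ falls outside $[-t,t]$ is continuous in $(b,r)$. It exceeds $2\Phi(-t)$ unless $b=r=0$, and it tends to one as $|b|+r\to\infty$. Thus (8) implies (1).

Finally, suppose that $k\ge\tau n$ along a subsequence, where $0<\tau<1$. A learner may ignore observations, so we may take $k=\lfloor\tau n\rfloor$. Apply Lemma 1(a), with an empty training sample, to rescaled linear combinations of $w_1$ and $w_2$. It shows that $U_k(w_i)/\{kh^{d/2}\sigma(w_i)\}$, $i=1,2$, converge jointly to a nondegenerate Gaussian pair $(W_1,W_2)$ with standard marginals.

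Let the learner select the weight with the larger absolute value. By Lemma 1 and Theorem 1 for the two fixed weights,

$$T_n(\hat w)\to_d\tau W_*+\sqrt{1-\tau^2}\,W,$$

where $|W_*|=\max(|W_1|,|W_2|)$ and $W$ is an independent standard normal variable. With $W_1$ in place of $W_*$, the limit would be standard normal. Since $|W_*|\ge|W_1|$, strictly with positive probability, (1) follows. ∎

Theorem 3 follows from Lemma 2 and the next comparison.

**Lemma 3:** Under Assumptions 1–5,

$$B+kh^{d/2}\asymp\mathfrak B+kh^{d/2},\qquad V+\sqrt\lambda\asymp h^{d/2}\mathfrak V+\sqrt\lambda .$$

*Proof: Step 1 (Poissonization).* Let $\omega=\sum_{i\le k}\epsilon_i\delta_{X_i}$ and $\omega^\circ=\omega-(\sum_{i\le k}\epsilon_i)F$. For every seminorm,

$$E\|\omega^\circ\|\le E\|\nu\|\le2E\|\omega\|,\qquad E\|\omega\|\asymp E\|N\| . \tag{9}$$

The first two inequalities hold because $\nu$ has the law of $\sum\epsilon_i\nu_i$. For the last, $E\|\sum_{i\le j}\epsilon_i\delta_{X_i}\|$ is nondecreasing and subadditive in $j$. Replacing $k$ by a Poisson variable with mean $k$ therefore changes it by a bounded factor. By superposition, the expected seminorm of a signed Poisson measure is likewise monotone and subadditive in its intensity. Hence the intensity $kf$ can be replaced by $k$.

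We use (9) in each argument of $\Gamma$, and must control the centering. Put $R=E\sup_w|\int w\,dN|$. We have

$$2\iint\kappa_w\,d\omega\,dF=\int w\,A_1F\,d\omega+\int w\,A_1\omega\,dF,\qquad 0\le A_1F\le Ch^d.$$

Contraction and (9) give $E\Gamma(\omega,F)\le C(h^dR+\sqrt\lambda)$. Since $\Gamma(F,F)\le Ch^d$,

$$|E\Gamma(\omega,\omega')-E\Gamma(\omega^\circ,\omega'^\circ)|\le C(\sqrt k\,h^dR+kh^{d/2}).$$

If $\lambda\le1$, then $R\le k$ gives $\sqrt k\,h^dR\le kh^{d/2}$. If $\lambda>1$, symmetry and Jensen's inequality give $\mathfrak B\ge R\,E|N'(Q)|\ge c\sqrt\lambda R$. In that case $\sqrt k\,h^dR\le Ch^{d/2}\mathfrak B=o(\mathfrak B)$. In (7), centering costs at most $C\sqrt k\,h^d\le C\sqrt\lambda$.

It therefore suffices to prove

$$E\Gamma(N,N')\asymp\mathfrak B,\qquad E\sup_w\operatorname{sd}(A_wN)\asymp h^{d/2}\mathfrak V . \tag{10}$$

Here $\operatorname{sd}$ refers to the uniform law on the cube. It is comparable to $\operatorname{sd}_F$ by Assumption 5.

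*Step 2 (upper bounds).* Let $L=\lceil1/h\rceil$. Write $L(x-y)=j+t$, where $j$ is the difference of the integer parts of $Lx$ and $Ly$, and $t\in[-1,1]^d$ is the difference of their fractional parts. Multiply $t\mapsto K((j+t)/(Lh))$ by a smooth cutoff that equals one on $[-1,1]^d$ and is supported in $(-\pi,\pi)^d$. Expand the product in a Fourier series.

Since $K$ is a Schwartz function and $1\le Lh\le2$, the coefficients are absolutely summable over both $j$ and the frequency, uniformly in $h$. Taking real parts gives

$$K_h(x,y)=\sum_\iota c_\iota\,\varphi_\iota(x)\,\tilde\varphi_\iota(y)\,\mathbf 1\{Q(y)=Q(x)-j_\iota/L\},$$

where $Q(x)$ is the cube containing $x$, $|\varphi_\iota|,|\tilde\varphi_\iota|\le1$, and $\sum|c_\iota|\le C$.

By symmetry, $E\Gamma(N,N')\le E\sup_w|\iint w(x)K_h(x,y)\,dN(x)\,dN'(y)|$. Insert the expansion and remove $\varphi_\iota,\tilde\varphi_\iota$ by contraction. The remaining multipliers $N'(Q-j_\iota/L)$ are independent, and each is either zero or distributed as $N'(Q)$. One more contraction bounds the $\iota$th term by $|c_\iota|\mathfrak B$.

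In $A_wN$, the $\iota$th term has $L_2$ norm at most $|c_\iota|L^{-d/2}\{\sum_Q(\int_Q\tilde\varphi_\iota w\,dN)^2\}^{1/2}$. Contraction gives the second upper bound in (10).

*Step 3 (lower bound for the shift).* Divide each $Q$ into $J^d$ equal cubes $q$. Choose the constant $J$ so that $e(x,y)=K_h(x,y)-K(0)$ satisfies $|e|\le K(0)/6$ on each $q\times q$. For a linear map $\mathsf L$ on weights, define the seminorm

$$[\mathsf L]=E\sup_w\Big|\sum_qN'(q)\int_q\mathsf Lw\,dN\Big| .$$

On each $q$, multiply both $N$ and $N'$ by one new random sign. Their joint law is unchanged, and averaging over the new signs removes all pairs lying in different cubes. Next, average the positions of the atoms of $N'$ within their cubes. Jensen's inequality gives

$$E\Gamma(N,N')\ge\tfrac12[\mathsf L_0],\qquad \mathsf L_0w(x)=\operatorname*{avg}_{y\in q(x)}K_h(x,y)\{w(x)+w(y)\}.$$

Let $\mathsf I$ be the identity, and let $\Pi$ average over each $q$. Then $\mathsf L_0=K(0)(\mathsf I+\Pi)+\mathsf L_1+\mathsf L_2$, where

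$$\mathsf L_1w(x)=w(x)\operatorname*{avg}_{y\in q(x)}e(x,y),\qquad \mathsf L_2w(x)=\operatorname*{avg}_{y\in q(x)}e(x,y)w(y).$$

Contraction gives $[\mathsf L_1]\le K(0)[\mathsf I]/6$. For $\mathsf L_2$, mark each atom $x$ of $N$ with an independent uniform point $y\in q(x)$. The marks, with the original signs, form a copy of $N$. Jensen's inequality and contraction then give $[\mathsf L_2]\le K(0)[\mathsf I]/6$.

The same marking shows that $[\Pi\mathsf L]\le[\mathsf L]$ for every $\mathsf L$. Since $\mathsf I=(\mathsf I-\Pi/2)(\mathsf I+\Pi)$, we get $[\mathsf I+\Pi]\ge\frac23[\mathsf I]$. Consequently $[\mathsf L_0]\ge K(0)[\mathsf I]/3$.

Finally, for $q\subset Q$, the multiplier $N'(Q)$ is the sum of $N'$ over the $J^d$ cyclic shifts of $q$ within $Q$. Each shifted array has the law of $(N'(q))_q$. Hence $\mathfrak B\le J^d[\mathsf I]$, which proves the first lower bound in (10).

*Step 4 (lower bound for the variance).* The centered version of $A_wN$ is

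$$x\mapsto\int\{K_h(x,y)-\bar K(y)\}w(y)\,dN(y),\qquad \bar K(y)=\int_{[0,1]^d}K_h(x,y)\,dx\le h^d .$$

On each $q$, multiply both $N$ and the resulting function of $x$ by one random sign. This preserves the expected supremum of the $L_2$ norm. Average over the signs, and then over $x$ in each $q$. Neither operation increases that expectation.

The result equals $\int_q\alpha w\,dN$ on $q$, where $\alpha$ is a deterministic function with $\alpha\ge K(0)/2$. By contraction,

$$E\sup_w\operatorname{sd}(A_wN)\ge ch^{d/2}E\sup_w\Big\{\sum_q\Big(\int_qw\,dN\Big)^2\Big\}^{1/2}.$$

By the Cauchy–Schwarz inequality, the last expectation is at least $J^{-d/2}\mathfrak V$. ∎

### Proof of Theorem 4

Let $k_e=k\min(1,\lambda)$. Denote the three expressions in the definition of $k^*(s)$ by $k_1,k_2,k_3$. Then $k^*(s)=\min\{k_1,\max(k_2,k_3)\}$, which is at most $n$ because $m\le n^2$. Moreover, $k=o(k^*(s))$ is equivalent to

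$$k\,k_e^{1/2-s}=o(n)\quad\text{and}\quad h^{d/2}k^{1-s}=o(\sqrt n). \tag{11}$$

*Sufficiency.* Fix points $x_i\in\{p>0\}$ and vectors $a_i$ in a Hilbert space, and let $\Lambda^2=\|\sum a_i\otimes a_i\|_{\rm op}$. For $0<\delta\le1$,

$$E\sup_w\Big\|\sum\epsilon_iw(x_i)a_i\Big\|\le C\Big\{\Big(\sum\|a_i\|^2\Big)^{1/2}+\Lambda I(\delta)+\delta\max_{|t_i|\le1}\Big\|\sum t_ia_i\Big\|\Big\}, \tag{12}$$

where $I(\delta)=\sum_{j\ge0:\,2^{-j}>\delta}2^{-j}\sqrt{\log M(2^{-j})}$.

To see this, chain along $2^{-j}$-nets. Level $j$ has at most $M(2^{-j})^2$ links. The norm associated with each link has mean at most $C2^{-j}(\sum\|a_i\|^2)^{1/2}$ and sub-Gaussian parameter $C2^{-j}\Lambda$. The last term of (12) bounds the remainder.

If $s>1/2$, then $I(\delta)\le C$. If $0\le s<1/2$ and $t\ge1$, then $I(t^{-s})\le Ct^{1/2-s}$.

To bound $B$, use (6) and symmetrization, and apply (12) to the scalars $a_i=A_1\nu'(X_i)$. They satisfy

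$$E\sum a_i^2\le Ck^2h^d,\qquad E\sum|a_i|\le Ck\min(\lambda,\sqrt\lambda)=Ckh^{d/2}\sqrt{k_e}.$$

Let $\delta\to0$ if $s>1/2$, and take $\delta=\max(1,k_e)^{-s}$ if $s<1/2$. This gives

$$B\le Ckh^{d/2}\max(1,k_e)^{(1/2-s)_+}. \tag{13}$$

To bound $V$, use (7) and symmetrization, and apply (12) to the nonnegative functions $a_i=K_h(\cdot,X_i)\in L_2(F)$. Here $\|a_i\|^2\le Ch^d$ and

$$E\max_{|t_i|\le1}\Big\|\sum t_ia_i\Big\|=E\Big\|\sum a_i\Big\|\le C(\lambda+\sqrt\lambda).$$

Thus $V\le C\sqrt\lambda$ if $s>1/2$ (let $\delta\to0$), and also if $\lambda\le1$ (take $\delta=1$).

In the remaining case, Schur's test gives $\|Ea_i\otimes a_i\|_{\rm op}\le Ch^{2d}$. Bounding the centered sum in Hilbert–Schmidt norm yields $E\Lambda^2\le C(kh^{2d}+\sqrt k\,h^d)$. With $\delta=k^{-s}$,

$$V\le Ch^{d/2}\big(\sqrt k+h^{d/2}k^{1-s}+k^{3/4-s}\big).$$

Here $k_e=k$, so $k^{3/4-s}\le(k\,k_e^{1/2-s})^{1/2}$. Parts (a) and (b) now follow from (11), (13) and Lemma 2.

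*Necessity in (c).* We show that, for $k\ge1$,

$$R\ge ck^{1-s},\qquad\text{and}\qquad \mathfrak B\ge ckh^{d/2}k_e^{1/2-s}\ \text{ if }k_e\ge1. \tag{14}$$

By the Cauchy–Schwarz inequality, $\mathfrak V\ge ch^{d/2}R$. Theorem 3 and (14) then imply (11). For those $n$ with $k_e<1$, the first part of (11) already follows from $k=o(n)$.

In the interpolating class, the values at the atoms of $N$ can be chosen freely in $[1/2,1]$. Hence $R\ge k/4$ and

$$\mathfrak B\ge\tfrac14k\,E|N'(Q)|\ge ck\min(\lambda,\sqrt\lambda).$$

This is (14) with $s=0$.

For the Hölder class, let $t\ge1$ and divide the unit cube into $\asymp t$ equal cubes $I_j$. Let $\phi_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to $I_j$. The class contains $3/4+ct^{-s}\sum\pm\phi_j$ for all choices of signs. Therefore

$$R\ge ct^{-s}\sum_jE\Big|\int\phi_j\,dN\Big|,\qquad \mathfrak B\ge ct^{-s}\sum_jE|\zeta_j|,\qquad \zeta_j=\sum_QN'(Q)\int_Q\phi_j\,dN .$$

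We use the inequality $E|\zeta|\ge(E\zeta^2)^{3/2}/(E\zeta^4)^{1/2}$. For $t=k$, the second and fourth moments of $\int\phi_j\,dN$ are of order one. This gives the bound on $R$.

For $t=k_e$, we have $E\zeta_j^2\asymp\lambda k/k_e=\max(1,\lambda)$. The summands of $\zeta_j$ are independent and symmetric, and $k|Q\cap I_j|\le C$. Hence

$$E\zeta_j^4\le3(E\zeta_j^2)^2+C(\lambda+\lambda^2)\sum_Qk|Q\cap I_j|\le C\max(1,\lambda)^2 .$$

It follows that $\mathfrak B\ge ck_e^{1-s}\max(1,\lambda)^{1/2}=ckh^{d/2}k_e^{1/2-s}$. ∎

### Proof of Theorem 5

(a) Here $p=2f_0$ is fixed, so Lemma 1 applies. Write

$$H_w(Z_i,Z_j)=H_w^\circ(Z_i,Z_j)+\ell_w(Z_i)+\ell_w(Z_j)+\theta_w,$$

where $\ell_w(Z_i)=\iint\kappa_w\,d\nu_i^\circ\,d(F-G)$ is centered and linear in $w$. Uniformly in $w$,

$$|\ell_w|\le C\delta_nh^d\|w\|_\infty,\qquad \theta_w=\delta_n^2h^d\Big\{\int\Delta^2w+o(1)\Big\}.$$

Thus $\sum_{j>k}(\xi_j-\xi_j^\circ)^2\le Cn^3\delta_n^2h^{2d}=o(n^2h^d)$. By Lemma 1, the denominator of $S_n$ is $nh^{d/2}\{\sqrt{1-\tau^2}\,\sigma(\hat w)+o_p(1)\}$. For the numerator,

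$$\sum_{j>k}(\xi_j-\xi_j^\circ)=2l\sum_{i\le k}\ell_{\hat w}(Z_i)+2(n-1)\sum_{j>k}\ell_{\hat w}(Z_j)+\{n(n-1)-k(k-1)\}\theta_{\hat w}.$$

The first two terms are $O_p(n^{3/2}\delta_nh^d)=o_p(nh^{d/2})$. This follows from Dudley's bound for the first, and from the conditional variance for the second. The third term is $nh^{d/2}\{(1-\tau^2)\int\Delta^2\hat w+o(1)\}$. The conditional normal limit in Lemma 1 gives the formula for $S_n$.

Now let $\tau=0$. The proof of (13) applies to $H_w^\circ$, after symmetrizing the $X$ and $Y$ parts of $\nu_i^\circ$ separately. Together with the bounds on $\ell_w$ and $\theta_w$, it gives $U_k(\hat w)=o_p(nh^{d/2})$. Since $\hat\sigma_n(\hat w)-\sigma(\hat w)\to_p0$, we obtain $T_n(\hat w)-S_n(\hat w)\to_p0$.

For the split statistic, condition on the training sample and repeat the calculation with a fixed weight and sample size $l$. The mean is multiplied by $lh^{d/2}\delta_n^2\to1-\tau$.

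(b) The Kullback–Leibler divergence between the two laws of the training sample is at most $Ck\delta_n^2$. Pinsker's inequality gives the first claim.

If $k\delta_n^2\to\infty$, choose $h_0\to0$ with $k\delta_n^2h_0^d\to\infty$. Let $\hat f,\hat g$ be the histograms of the training sample on cubes of side $h_0$. Their integrated variances are at most $1/(kh_0^d)$. Hence $(\hat f-\hat g)/\delta_n\to\Delta$ and $\hat f+\hat g\to p$ in $L_2$, in probability. Since $|w|\le1$ and $\sigma(w)\ge c$, the plug-in estimate of $\gamma(w)$ is uniformly consistent over $\mathcal W$. Any learner that maximizes this estimate up to $o(1)$ has the stated property. ∎
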